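# LAWS OF SMALL NUMBERS AT THE OPTIMAL BANDWIDTH: MINIMAX ESTIMATION OF A CONDITIONAL PARAMETER

Claude

*Autonomous unpublished manuscript*

## Introduction

Suppose that the conditional distribution of $Y$ given $X=x\in\mathbb R^d$ belongs to a parametric family at the single point $x$, and that only a Taylor expansion links it to the distributions at neighbouring points. The information about the parameter is then carried by the few observations with $X$ close to $x$.

Falk and Marohn [7] treated this problem by Poisson approximation. Their main result, Theorem 2.3.5, shows that a one-step estimator is efficient along regular paths, among regular estimators which use only the responses from the same window. The window must be small enough to make the bias negligible. The estimator therefore misses the rate $n^{-2/(d+4)}$, and it can always be improved by enlarging the window. The related work on tests [8] and on the approximation of local samples by ideal ones (Falk, Hüsler and Reiss [6], Bugni, Canay and Kim [3]) likewise needs a negligible approximation error.

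At the optimal bandwidth, sharp results are known for a single real curve, such as a density or a regression mean (Sacks and Ylvisaker [17], Low [14], Donoho [4], Armstrong and Kolesár [1]). Gaussian approximations are also known for models which are parametric at every covariate value (Grama and Nussbaum [9]). There the noise enters through a variance or through Fisher information. In the present problem there is one curve for each value of the response, and all these curves share one bound on their smoothness.

We ask what arbitrary estimators based on the whole sample can achieve. The expansion may have any order $s>0$, and its remainder has an envelope whose $L_p$-norm is at most $L$, where $1<p<\infty$. These constants are taken as known. The answer depends on the exponent
$$\rho=\frac{p(2s+d)}{ps+d}.$$

For identifiable $L_\rho$-differentiable families with nondegenerate score, Theorem 2.3.6 gives the *exact local asymptotic minimax risk* for each linear function of the parameter, under every bounded continuous loss that increases with the absolute error. The lower bound needs only that the design density at $x$ is below two natural upper limits. The risk is that of one fixed white noise problem, scaled by an explicit constant in which an $L_\rho$-norm of the score replaces Fisher information. For the probabilities of over- and undershooting it has a closed form. One estimator attains the bound at all parameter values, with no regularity condition on the paths. For $p\ne2$ its *bandwidth depends on the response*.

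For families of finite metric dimension, differentiable or not, Theorem 2.2.1 gives the minimax rate. It is governed by Jeffreys' distance of order $\rho$, which is the Hellinger distance only for $p=2$. As a consequence, within the very class considered in [7], some families with finite Fisher information can be estimated polynomially faster than $n^{-2/(d+4)}$.

The class of [7] is defined by an expansion of the square root of the density. For that class we obtain the exact rate, but our upper and lower risk bounds hold with different values of $L$. The constant is exact when the density itself is expanded, as in [6].

## 1. Foundations: Windows that depend on the response

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and take $x=0$. The response lies in a space $\mathcal Y$ with a countably generated $\sigma$-algebra and a $\sigma$-finite measure $\nu$. Let $Q_\vartheta$, $\vartheta\in\Theta$, be distinct probability measures with $\nu$-densities $q_\vartheta$.

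Let $S\subset\mathbb R^d$ be a closed cone with nonempty interior. The case $S=\mathbb R^d$ describes an interior point, and other cones describe boundary points. Let $U$ be the intersection of $S$ with a bounded Borel neighbourhood of $0$, and put $S_A=\{u\in S:\|u\|\le A\}$. Integrals in $y$ are taken with respect to $\nu$, and integrals in $u$ extend over $S$.

Fix $s>0$, $1<p<\infty$ and $L,M,C_1>0$. The model $\mathcal P$ consists of all distributions with a density on $U\times\mathcal Y$ of the form
$$f(z,y)=m(y)F(z,y),\qquad m=bq_\vartheta,\quad 0<b\le C_1,\quad F\ge0,$$
where, with $\chi(t)=\max(t,t^p)$ and multi-indices $\gamma$,
$$\Big|F(z,y)-1-\sum_{0<|\gamma|<s}h_\gamma(y)z^\gamma\Big|\le\chi\big(r(y)\|z\|^s\big),\tag{1}$$
$$\int r^pm\le L^p,\qquad \sum_\gamma\int|h_\gamma|^{ps/|\gamma|}m\le M.\tag{2}$$
Thus $b$ is the density of $X$ at $0$. Our lower bounds use only distributions which satisfy (1) with $\chi(t)=t$, so all results hold for that smaller model too.

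**Example.** Let $S=\mathbb R^d$ and $s=2$, and let $U$ contain the ball of radius $\varepsilon_*$ about $0$. The class $\mathcal F(C_1,C_2,C_3)$ of [7], with its expansion required on all of $U$, is given by
$$|F^{1/2}-1-\langle z,h\rangle|\le C_2r\|z\|^2,\qquad\int(\|h\|^4+r^4)m\le C_3 .$$
Put $\bar r=\varepsilon_*^{-2}+C_2r$. Since $F^{1/2}\ge0$ at $z=-\bar r^{-1/2}h/\|h\|$, we have $\|h\|\le2\bar r^{1/2}$. With $\tau=\bar r\|z\|^2$ it follows that, for $p\ge2$,
$$|F-1-2\langle z,h\rangle|\le2\tau+(2\tau^{1/2}+\tau)^2\le\chi(11\tau).$$
So this class lies in $\mathcal P$ for every $p\in[2,4]$ and suitable $L,M$.

Conversely, take $p=4$ and $L=C_2C_3^{1/4}$. The distributions in our lower bounds have either $h=0$, or $\sup\|h\|\to0$ and $\limsup\int r^4m<L^4$. Applying $|F^{1/2}-e|\le|F-e^2|/e$ with $e=1+\langle z,h\rangle/2$ shows that they eventually belong to $\mathcal F(C_1,C_2,C_3)$.

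The condition used in [6] (see [3], Assumption 3) is the case $s=p=2$, $\chi(t)=t$. The second bound in (2) then follows from $F\ge0$ in the same way.

Put $\zeta=(p-2)/(ps+d)$. The exponent $\rho>1$ satisfies
$$d\zeta=\rho-2,\qquad s\zeta=1-\frac\rho p,\qquad\rho\Big(1+\frac d{ps}\Big)=2+\frac ds .\tag{3}$$
It is the exponent which interpolation by traces yields between $L_2$ and $L_p$ (Lions and Peetre [13]). Our bandwidth and rate are
$$\eta_n=(nL^2)^{-1/(2s+d)},\qquad\delta_n=L\eta_n^s=(n\eta_n^d)^{-1/2}=L^{d/(2s+d)}n^{-s/(2s+d)} .\tag{4}$$

We use the distance $J(m,m')=\|m^{1/\rho}-m'^{1/\rho}\|_{L_\rho(\nu)}$ of Jeffreys [11]. Hölder's inequality gives $\int|m-m'|\le CJ(m,m')$ for functions of bounded mass. Here and below, $c$ and $C$ are positive constants which may change from line to line.

A *test function* is a bounded measurable function vanishing outside some $S_A$. Let $\Pi$ be the space of polynomials of degree less than $s$, identified with their coefficient vectors. A test function $\varphi$ is *reproducing* if $\int\varphi\pi=\pi(0)$ for all $\pi\in\Pi$. The basis dual to the monomials in $L_2(S_1)$ is a vector $\boldsymbol\varphi^0$ of test functions with $\int\boldsymbol\varphi^0\pi=\pi$. In particular, reproducing functions exist.

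For a bounded function $w$ on $\mathcal Y$ and $\eta>0$ define
$$w^*=|w|^{\rho-1}\operatorname{sgn}w,\qquad\omega=\eta|w|^\zeta,\qquad\Psi_\varphi(z,y)=w(y)\,\varphi\big(z/\omega(y)\big),\tag{5}$$
with $\Psi_\varphi=0$ where $w=0$. An observation with response $y$ thus receives the weight $w(y)$ and the bandwidth $\omega(y)$.

**Lemma 1.1.** *Let $P\in\mathcal P$ and $I=\int|w|^\rho m$, and suppose that $\omega(y)S_A\subset U$ whenever $w(y)\ne0$. There are a function $R$ and a polynomial $\pi\in\Pi$ with $\pi(0)=\int w^*m$ such that, for all test functions $\varphi,\varphi'$ vanishing outside $S_A$ and all $\varepsilon>0$,*
$$\eta^{-d}E\Psi_\varphi=\int\varphi(\pi+R),\qquad|R(u)|\le L\eta^s\|u\|^sI^{1-1/p}+(L\eta^s\|u\|^s)^p\|w\|_\infty^{p-1},\tag{6}$$
$$\Big|\eta^{-d}E\Psi_\varphi\Psi_{\varphi'}-I\int\varphi\varphi'\Big|\le\big(\varepsilon I+C_\varepsilon(A^s\eta^s\|w\|_\infty)^p\big)\int|\varphi\varphi'| .\tag{7}$$
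*The constant $C_\varepsilon$ does not depend on $P$, $w$ or $\eta$. Moreover, the density of $X$ on $U$ is bounded uniformly over $\mathcal P$.*

**Proof.** Substituting $z=\omega(y)u$ and using (3), we get
$$\eta^{-d}E\Psi_\varphi=\int\varphi(u)\int w^*F(\omega u,\cdot)\,m\,du,\qquad\eta^{-d}E\Psi_\varphi\Psi_{\varphi'}=\int(\varphi\varphi')(u)\int|w|^\rho F(\omega u,\cdot)\,m\,du .$$
Insert (1) in the first formula. The polynomial part gives $\pi$. The remainder is at most
$$\eta^s\|u\|^s\int|w|^{\rho-\rho/p}rm+(\eta\|u\|)^{sp}\int|w|^{p-1}r^pm ,$$
and Hölder's inequality yields (6).

Next put $G=r+\sum_\gamma|h_\gamma|^{s/|\gamma|}$ and $\tau=G\|z\|^s$. Then $\int G^pm\le C$ and
$$|F-1|\le\sum_\gamma\tau^{|\gamma|/s}+\chi(\tau)\le\varepsilon+C_\varepsilon\tau^p .$$
This proves the last assertion. It also proves (7), because $|w|^\rho\omega^{sp}=\eta^{sp}|w|^p$. ∎

The same windows show how cheaply a difference at $z=0$ can be removed away from $0$.

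**Lemma 1.2.** *Let $0\le\underline m\le m$ be integrable and let $L'>0$. There are functions $B:S\times\mathcal Y\to[0,1]$ and $r$ with $1-B(z,y)\le r(y)\|z\|^s$, $\int r^pm\le L'^p$ and*
$$\iint\big((mB)^{1/2}-\underline m^{1/2}\big)^2\,dz\,d\nu\le C\,L'^{-d/s}J(m,\underline m)^{2+d/s}.$$

**Proof.** Put $w=1-\underline m/m$, with $w=0$ where $m=0$, and $I=\int w^\rho m$. Since $1-t^\rho\le\rho(1-t)$ on $[0,1]$, we have $I\le\rho^\rho J(m,\underline m)^\rho$. If $I=0$, take $B=1$ and $r=0$.

Otherwise let $\eta^s=I^{1/p}/L'$ in (5), and put $B=1-w\min(1,\|z\|^s/\omega^s)$, with $B=1$ where $w=0$. Then $r=\eta^{-s}w^{\rho/p}$ has the required properties. The integrand vanishes for $\|z\|\ge\omega$ and is at most $w^2m$ elsewhere. The integral is therefore at most $C\eta^dI=CL'^{-d/s}I^{1+d/(ps)}$, and (3) applies. ∎

If $f\ge0$ on $U\times\mathcal Y$ has mass at most one, let $P[f]$ be the distribution which has density $f$ there and puts the remaining mass at one fixed point outside. If $f$ and $f'$ have mass at most $1-c$, the Hellinger distance satisfies
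$$H^2(P[f],P[f'])\le(1+c^{-1})\iint(f^{1/2}-f'^{1/2})^2,\tag{8}$$
because the two masses differ by at most $2\|f^{1/2}-f'^{1/2}\|_2$. Recall also that the variational distance between $n$-fold products is at most $n^{1/2}H$.

## 2. Estimation of the conditional parameter

We first relate the weighted local sample to a white noise problem. The second part determines rates for general families, and the third determines the exact risk for differentiable ones.

### 2.1. The white noise approach

Let $\mathcal G$ be the class of measurable functions $g=\pi+R$ on $S$ with $\pi\in\Pi$ and $|R(u)|\le\|u\|^s$, as in Sacks and Ylvisaker [17]. Let $\mathcal G_0$ consist of those with bounded support. In the *canonical problem* one estimates $g(0)$ from
$$Z_g(\varphi)=\int\varphi g+W(\varphi),\qquad\varphi\text{ a test function},$$
where $W$ is standard Gaussian white noise on $S$. Limits of this type were obtained for density estimation by Low [14].

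The empirical counterpart of $Z_g$ is
$$Z_n^w(\varphi)=\delta_n\sum_{i=1}^n\Psi_\varphi(X_i,Y_i),$$
with $\eta=\eta_n$ in (5). Call $(P,w)$ *$n$-admissible* if $P\in\mathcal P$ and
$$|w|\in\{0\}\cup[1/\log n,\ \log n],\qquad\Big|\int|w|^\rho m-1\Big|\le1/\log n .$$

**Theorem 2.1.1. (White noise approximation).** *Let $(P_n,w_n)$ be $n$-admissible, and let $\boldsymbol\varphi$ be a finite vector of test functions. Then*
$$Z_n^{w_n}(\boldsymbol\varphi)=\int\boldsymbol\varphi(\pi_n+R_n)+W_n,\qquad W_n\to_{\mathcal D}W(\boldsymbol\varphi),$$
*with nonrandom $\pi_n\in\Pi$ and $R_n$ such that $\pi_n(0)=\delta_n^{-1}\int w_n^*m_n$ and $|R_n(u)|\le\|u\|^s$.*

**Proof.** Since $\sup\omega\le\eta_n(\log n)^{|\zeta|}\to0$, Lemma 1.1 applies for large $n$. By (4) and (6), the mean has the stated form with a remainder bounded by
$$(1+1/\log n)\|u\|^s+(\delta_n\log n)^{p-1}\|u\|^{sp}.$$
Truncating this remainder at $\pm\|u\|^s$ changes the mean by $o(1)$, which we include in $W_n$.

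The covariances are $\eta_n^{-d}(E\Psi_\varphi\Psi_{\varphi'}-E\Psi_\varphi E\Psi_{\varphi'})$. They tend to $\int\varphi\varphi'$ by (7), because $(E\Psi_\varphi)^2\le E\Psi_\varphi^2\cdot P_n\{\Psi_\varphi\ne0\}$ and the last probability tends to zero. The summands are $O(\delta_n\log n)$, so Lindeberg's theorem applies. ∎

A *rule* is an estimator $T(Z)=T(Z(\boldsymbol\varphi),\xi)$, based on finitely many test functions and an independent randomization $\xi$, with two properties:

- $T(\mathbf z+\int\boldsymbol\varphi\pi,\xi)=T(\mathbf z,\xi)+\pi(0)$ for all $\pi\in\Pi$;
- the distribution of $T(\mathbf z,\xi)$ is weakly continuous in $\mathbf z$.

A *loss* is a bounded, continuous, even function $\ell\ge0$ which is nondecreasing on $[0,\infty)$. We write $\ell_\sigma(t)=\ell(\sigma t)$.

**Corollary 2.1.2.** *For every rule $T$ and loss $\ell$, with the first supremum taken over $n$-admissible pairs,*
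$$\limsup_n\ \sup_{(P,w)}E\,\ell\Big(T(Z_n^w)-\delta_n^{-1}\int w^*m\Big)\le\sup_{g\in\mathcal G}E\,\ell\big(T(Z_g)-g(0)\big).$$

**Proof.** Along any admissible sequence, the argument of $\ell$ equals $T(\int\boldsymbol\varphi R_n+W_n,\xi)$. Every subsequence has a further subsequence along which $R_n$ converges weakly in $L_2$, on the support of $\boldsymbol\varphi$, to some $g$ with $|g(u)|\le\|u\|^s$. The second property of a rule then gives convergence in distribution to $T(Z_g)$. ∎

For $\mathcal G'\subset\mathcal G$ put
$$\mathcal R(\ell,\mathcal G')=\inf_T\sup_{g\in\mathcal G'}E\,\ell\big(T(Z_g)-g(0)\big),\qquad\mathcal R(\ell)=\mathcal R(\ell,\mathcal G),$$
where $T$ ranges over all randomized estimators. The number $\mathcal R(\ell)$ depends only on $\ell$, $s$ and $S$.

We use two facts about decision problems with a compact metric action space and a loss which is continuous in the action (Le Cam [12], Strasser [18]).

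**(A)** In a dominated experiment, the randomized decisions form a compact set in a topology for which the risk at each parameter is continuous.

**(B)** If experiments with a fixed finite parameter set converge weakly, the lower limit of their minimax risks is at least the minimax risk of the limit experiment.

We apply them with action space $[-\infty,\infty]$. Infinite actions can be replaced by $0$ without increasing the loss.

**Lemma 2.1.3.** *For every loss $\ell$,*
$$\sup_{\mathcal G'\subset\mathcal G_0\text{ finite}}\mathcal R(\ell,\mathcal G')=\mathcal R(\ell)=\inf_{T\text{ rule}}\ \sup_{g\in\mathcal G}E\,\ell\big(T(Z_g)-g(0)\big).$$

**Proof.** Assume $\ell\le1$ and denote the left side by $\mathcal R_0$. It suffices to find, for each $\varepsilon>0$, a rule with risk at most $\mathcal R_0+3\varepsilon$ on $\mathcal G$.

The experiment indexed by $\mathcal G_0\subset L_2(S)$ is dominated. By (A) and the finite intersection property, some estimator $T_0$ has risk at most $\mathcal R_0$ on all of $\mathcal G_0$.

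Put $\tilde\pi=Z(\boldsymbol\varphi^0)$. Under $g=\pi+R$, the error $e=\tilde\pi-\pi=\int\boldsymbol\varphi^0R+W(\boldsymbol\varphi^0)$ satisfies $E\|e\|_1\le C$ uniformly in $g$. Let $\Pi'\subset\Pi$ be the centred cube of side $C/\varepsilon$. Choose $A$ such that $|\pi(u)|\le\|u\|^s$ for all $\pi\in\Pi'$ and $\|u\|>A$.

*Reduction to finitely many coordinates.* Partition $S_A$, up to a null set, into finitely many cells $D_j$ of positive volume. Let a bar denote the step function of cell averages, extended by zero outside $S_A$. From the $Z_g(1_{D_j})$ and an independent white noise $W'$ one can form $Z_g(\bar\varphi)+W'(\varphi-\bar\varphi)$. This process is distributed as $Z_{\bar g}$.

Suppose $\pi\in\Pi'$. Let $R'$ be $\bar R$ truncated at $\pm\|u\|^s$, and put $g'=(\pi+R')1_{S_A}$. Then $g'\in\mathcal G_0$ and $g'(0)=g(0)$. If the cells are small enough, $\|\bar g-g'\|_2\le\varepsilon$ uniformly in such $g$. The laws of $Z_{\bar g}$ and $Z_{g'}$ are then within variational distance $\varepsilon$.

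Before forming the process, add independent centred normal variables of small variance to the $Z_g(1_{D_j})$. This changes their joint law by at most $\varepsilon$, uniformly in $g$. Applying $T_0$ now gives a randomized function $T_1$ of the cell integrals. Its distribution depends continuously on them, and its risk is at most $\mathcal R_0+2\varepsilon$ whenever $\pi\in\Pi'$.

*Equivariance.* We average as in the Hunt–Stein theorem. Let $\pi'$ be independent and uniform on $\Pi'$, and put
$$T(Z)=T_1(Z+\pi'-\tilde\pi)-(\pi'-\tilde\pi)(0),$$
where adding a polynomial to $Z$ means adding it to the drift. This is a rule. Under $g=\pi+R$ its error is $T_1(Z_{\pi''+R})-\pi''(0)$, where $\pi''=\pi'-e$. Given $W$, the polynomial $\pi''$ is uniform on a shifted cube, and its law is within variational distance $\varepsilon\|e\|_1/C$ of that of $\pi'$. Hence the risk of $T$ is at most $\mathcal R_0+3\varepsilon$. ∎

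**Example (The Sacks–Ylvisaker kernel).** Every reproducing $\varphi$ gives the linear rule $T(Z)=Z(\varphi)$. Let $\pi_*$ minimize the convex coercive function $\int(|\pi|-\|u\|^s)_+^2du$ over $\pi\in\Pi$ with $\pi(0)=1$, and put
$$K(u)=\operatorname{sgn}\pi_*(u)\,\big(|\pi_*(u)|-\|u\|^s\big)_+ .$$
Then $K\in\mathcal G_0$ and $K(0)=1$. The first order condition gives $\int K\pi=\pi(0)\int K$ on $\Pi$. Taking $\pi=\pi_*$ we get $\int K=\|K\|_2^2+\int|K|\,\|u\|^s$. For $\lambda>0$, the function $\varphi_\lambda=\lambda^{-d}K(\cdot/\lambda)/\int K$ is therefore reproducing, and
$$\Big(\lambda^s-\int|\varphi_\lambda|\,\|u\|^s\Big)\Big/\|\varphi_\lambda\|_2=\lambda^{s+d/2}\|K\|_2 .\tag{9}$$
If $S=\mathbb R^d$ and $s\le2$, symmetry gives
$$K(u)=(1-\|u\|^s)_+,\qquad\|K\|_2^2=\frac{2s^2\operatorname{vol}(S_1)}{(d+s)(d+2s)} .$$

### 2.2. Applications: The case of general families

No differentiability in $\vartheta$ is assumed in this part.

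**Theorem 2.2.1.** *(i) Suppose that there are $C_*$ and $D$ such that, for all $\varepsilon>0$ and $t\ge1$, every $J$-ball of radius $t\varepsilon$ in $\{q_\vartheta\}$ can be covered by $C_*t^D$ balls of radius $\varepsilon$. For each $b_*>0$ there are estimators $\hat\vartheta_n$ with*
$$P\{J(q_{\hat\vartheta_n},q_\vartheta)\ge t\delta_n\}\le C\exp(-ct^{2+d/s})$$
*for all $n$, all $t>0$ and all $P\in\mathcal P$ with $b\ge b_*$.*

*(ii) Let the family be arbitrary, and let $0<b\le C_1$ and $b\operatorname{vol}(U)<1$. There is $c>0$ with the following property. If $J(q_\vartheta,q_{\vartheta'})\le c\delta_n$, then $\mathcal P$ contains distributions with parameters $(\vartheta,b)$ and $(\vartheta',b)$ whose $n$-fold products have variational distance at most $1/2$.*

In (ii), every estimator errs by at least half the distance between $\vartheta$ and $\vartheta'$, with probability at least $1/4$ under one of the two distributions. Thus $J$ takes over the role which the Hellinger distance has for direct observations (Birgé [2], Donoho and Liu [5]).

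**Example (Gamma location families).** Let $q_\vartheta=q(\cdot-\vartheta)$, where $q$ is the gamma density with shape $0<\alpha<\rho$ and $\vartheta$ ranges over a bounded open interval. For $\Delta=|\vartheta-\vartheta'|$,
$$\int_0^\Delta q\le J(q_\vartheta,q_{\vartheta'})^\rho\le2\int_0^{2\Delta}q+\Delta^\rho\int_\Delta^\infty|(q^{1/\rho})'|^\rho .$$
Hence $J^\rho$ is of exact order $\Delta^\alpha$. The minimax rate for $\vartheta$ is therefore $\delta_n^{\rho/\alpha}$, which is of order $n^{-ps/(\alpha(ps+d))}$.

By the example in Section 1, the minimax rate in the class $\mathcal F(C_1,C_2,C_3)$ of [7], with $b$ as in the theorem, is
$$n^{-8/(\alpha(d+8))}\qquad\text{for }0<\alpha<\frac{4(d+4)}{d+8}.$$
This is polynomially faster than $n^{-2/(d+4)}$. The range includes shapes $\alpha>2$, for which the family is differentiable in quadratic mean and has finite Fisher information.

The upper bound rests on the following tests.

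**Lemma 2.2.2.** *There are $\varepsilon,c>0$, depending only on the constants of the model, with the following property. Let $m_0,m_1\ge0$ have mass at most $C_1$, and let $\Delta=J(m_0,m_1)>0$. There is a test which, for $i=0,1$, selects $i$ with probability at least $1-\exp(-cn\Delta^{2+d/s})$ under every $P\in\mathcal P$ with $J(m,m_i)\le\varepsilon\Delta$.*

**Proof.** Write $e_i=m_i^{1/\rho}$, $e=m^{1/\rho}$ and $c_1=1/(4C_1^{1/\rho})$. Put $w=(e_1-e_0)/(e_1+e_0)$ where this ratio has modulus at least $c_1\Delta$, and $w=0$ elsewhere. On $\{w=0\}$ the $L_\rho$-norm of $e_1-e_0$ is at most $\Delta/2$. Since $|m_1-m_0|\ge((e_0+e_1)/2)^{\rho-1}|e_1-e_0|$, we obtain
$$\int w^*(m_1-m_0)\ge2^{-\rho}\Delta^\rho .$$

Define $\eta$ by $L\eta^s=\varepsilon\Delta^{\rho/p}$, with $\varepsilon\le1$. Where $w\neq0$ we have $L\omega^s=\varepsilon|w|(\Delta/|w|)^{\rho/p}\le\varepsilon c_1^{-\rho/p}$. For small $\varepsilon$, Lemma 1.1 thus applies to a fixed reproducing $\varphi$.

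If $J(m,m_i)\le\varepsilon\Delta$, then $\|we_i\|_\rho\le\Delta$ and $\|we\|_\rho\le2\Delta$. Hölder's inequality gives
$$\Big|\int w^*(m-m_i)\Big|\le\rho\int\big(|w|(e+e_i)\big)^{\rho-1}|e-e_i|\le\rho\,3^{\rho-1}\varepsilon\Delta^\rho .$$
By (6) and (7), with $C$ independent of $\varepsilon$,
$$\Big|\eta^{-d}E\Psi_\varphi-\int w^*m_i\Big|\le C\varepsilon\Delta^\rho,\qquad E\Psi_\varphi^2\le C\eta^d\Delta^\rho .$$

Choose $\varepsilon$ with $C\varepsilon\le2^{-\rho-2}$. Select $1$ if the sample mean of $\Psi_\varphi$ exceeds $\eta^d\int w^*(m_0+m_1)/2$, and $0$ otherwise. An error requires a deviation of at least $2^{-\rho-2}\eta^d\Delta^\rho$ from the expectation. As $|\Psi_\varphi|\le\|\varphi\|_\infty$, Bernstein's inequality bounds its probability by $\exp(-cn\eta^d\Delta^\rho)$. By (3) this has the stated form. ∎

**Proof of Theorem 2.2.1.** (i) We combine the tests by the method of Le Cam and Birgé [2, 12]. On $\mathcal M=\{bq_\vartheta:b_*\le b\le C_1\}$, the triangle inequality shows that $J(bq,b'q')$ is equivalent to $|b-b'|+J(q,q')$. So $\mathcal M$ has the covering property with exponent $D+1$.

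Take a maximal $\delta_n$-separated subset of $\mathcal M$. It is finite, and we run one test for each pair of its points. Let $V(m')$ be the largest distance from $m'$ to a point preferred to it, with $V(m')=0$ if there is none. Let $\hat m=\hat bq_{\hat\vartheta_n}$ minimize $V$. Then $J(\hat m,m')\le\max(V(\hat m),V(m'))=V(m')$ for every point $m'$ of the subset.

Choose $m'$ within $\delta_n$ of the true $m$, and sum over dyadic shells around $m'$. Since $n\delta_n^{2+d/s}=L^{d/s}$, the lemma gives, for $t\ge1/\varepsilon$,
$$P\{V(m')\ge t\delta_n\}\le\sum_{j\ge0}C(2^{j+1}t)^{D+1}\exp\big(-c(2^jt)^{2+d/s}\big).$$
This implies the assertion after a change of constants.

(ii) Apply Lemma 1.2 with $L'=L$ to each of $bq_\vartheta$ and $bq_{\vartheta'}$, taking $\underline m$ to be their minimum. The two resulting distributions $P[mB]$ belong to $\mathcal P$, with $h_\gamma=0$. By (8), their squared Hellinger distance is at most $CJ(q_\vartheta,q_{\vartheta'})^{2+d/s}$. This is at most $1/(4n)$ if $c$ is small. ∎

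### 2.3. Applications: The differentiable case

Let $\Theta\subset\mathbb R^k$ be open. We assume that for each $\vartheta_0\in\Theta$ there is $v=v_{\vartheta_0}$, with linearly independent components in $L_\rho(Q_{\vartheta_0})$, such that
$$\big\|q_{\vartheta_0+t}^{1/\rho}-q_{\vartheta_0}^{1/\rho}\big(1+\langle t,v\rangle/\rho\big)\big\|_{L_\rho(\nu)}=o(\|t\|).\tag{10}$$
This is $L_\rho$-differentiability (Witting [20]). For $p=2$ it is Hellinger differentiability with nonsingular Fisher information $\Gamma(\vartheta_0)$. Minimal exponential families satisfy it for every $\rho$ in the interior of the natural parameter space, by dominated convergence. We require no continuity of $v_{\vartheta_0}$ in $\vartheta_0$.

Write $Q_0=Q_{\vartheta_0}$ and $\rho'=\rho/(\rho-1)$.

**Lemma 2.3.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $t$ and all bounded $\psi$,*
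$$\Big|\int\psi\,(q_{\vartheta_0+t}-q_{\vartheta_0})-\int\psi\langle t,v\rangle\,dQ_0\Big|\le\varepsilon\|t\|\,\|\psi\|_{L_{\rho'}(Q_0)}+C_\varepsilon\|t\|^\rho\|\psi\|_\infty .$$
*In particular, $\int v\,dQ_0=0$.*

**Proof.** For $e,e_0\ge0$ we have
$$|e^\rho-e_0^\rho-\rho e_0^{\rho-1}(e-e_0)|\le\varepsilon e_0^{\rho-1}|e-e_0|+C_\varepsilon|e-e_0|^\rho,$$
as one sees by reducing to $e_0=1$. Apply this to $e=q_{\vartheta_0+t}^{1/\rho}$ and $e_0=q_{\vartheta_0}^{1/\rho}$, and use (10) and Hölder's inequality. For the last assertion take $\psi=1$. ∎

We estimate $\langle a,\vartheta\rangle$ for a given $a\ne0$. For $b_0>0$ put $m_0=b_0q_{\vartheta_0}$, and define
$$\sigma=\sigma(\vartheta_0,b_0)=\max\Big\{\langle a,t\rangle:\ \beta\in\mathbb R,\ t\in\mathbb R^k,\ \int|\beta+\langle t,v\rangle|^\rho m_0\le1\Big\}.\tag{11}$$
For $p=2$ this gives $\sigma^2=a'\Gamma^{-1}(\vartheta_0)a/b_0$, the variance in [7]. For $k=a=1$ it gives
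$$\sigma^{-1}=b_0^{1/\rho}\min_\beta\|v-\beta\|_{L_\rho(Q_0)}.$$

The constraint in (11) describes the unit ball of a strictly convex norm, so the maximizer $(\beta_0,t_0)$ is unique. Put $w_0=\beta_0+\langle t_0,v\rangle$. Then $\int|w_0|^\rho m_0=1$, and the Lagrange condition reads
$$\sigma\int w_0^*\big(\beta+\langle t,v\rangle\big)m_0=\langle a,t\rangle\qquad\text{for all }\beta,t.\tag{12}$$

The next result embeds the canonical problem in $\mathcal P$.

**Theorem 2.3.2. (LAN).** *Let $0<b_0<C_1$ and $b_0\operatorname{vol}(U)<1$. Let $0<\varepsilon<1$, and let $\mathcal G'\subset(1-\varepsilon)\mathcal G_0$ be finite. For large $n$ there are $P_{n,g}\in\mathcal P$, $g\in\mathcal G'$, with parameters*
$$\vartheta=\vartheta_0+\delta_ng(0)t_0,\qquad b=b_0\big(1+\delta_ng(0)\beta_0\big),$$
*such that the experiments $\{P_{n,g}^n:g\in\mathcal G'\}$ converge weakly to $\{\mathcal L(Z_g):g\in\mathcal G'\}$. They satisfy (1) with $\chi(t)=t$, $\sup|h_\gamma|\to0$ and $\limsup\int r^pm<L^p$.*

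**Proof.** In (5) take $\eta=\eta_n$ and $w=w_01\{1/\log n\le|w_0|\le\log n\}$. Let $m_g=bq_\vartheta$ with the stated parameters, and put
$$m_g^\circ=\frac{m_g}{1+\delta_ng(0)w},\qquad\underline m=\min_{g\in\mathcal G'}m_g^\circ .$$
We have $w\to w_0$ in $L_\rho(Q_0)$ and $\delta_n\log^2n\to0$. Hence (10) gives $J(m_g^\circ,m_0)=o(\delta_n)$. As $\mathcal G'$ is finite, also $J(\underline m,m_0)=o(\delta_n)$. All these functions are within $O(\delta_n)$ of $m_0$ in $L_1$, so the integral of $|w|^\rho$ against each of them tends to one.

Let $B_g,r_g$ be given by Lemma 1.2 for $m_g^\circ$, $\underline m$ and $L'=\varepsilon L/2$. Define $P_{n,g}=P[f_g]$ by
$$f_g=m_g^\circ B_g\,(1+\delta_n\Psi_g)=m_gB_gF_g,\qquad F_g=\frac{1+\delta_n\Psi_g}{1+\delta_ng(0)w}.$$
Here $F_g\to1$ uniformly, so the mass of $f_g$ stays bounded away from one.

*Membership in $\mathcal P$.* Write $g=\pi+R$. The part of $F_g$ coming from $\pi$ is a polynomial in $z$ with constant term one. Its other coefficients are $O(\delta_n|w|\omega^{-|\gamma|})$, and they tend to zero uniformly because $|\gamma|<s$. The part coming from $R$ is at most
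$$(1+o(1))(1-\varepsilon)\,\delta_n|w|\omega^{-s}\|z\|^s=(1+o(1))(1-\varepsilon)L|w|^{\rho/p}\|z\|^s .$$
Thus $B_gF_g$ satisfies (1) with $\chi(t)=t$ and
$$r=(1+o(1))\big((1-\varepsilon)L|w|^{\rho/p}+r_g\big).$$
The norm of $r$ in $L_p(m_g)$ is at most $(1-\varepsilon/2)L+o(1)$.

*Convergence.* Put $f_g'=\underline m(1+\delta_n\Psi_g)$. By Lemma 1.2 and (8),
$$H^2(P[f_g],P[f'_g])=o(\delta_n^{2+d/s})=o(1/n).$$
So we may replace $f_g$ by $f_g'$. The density of $P[f'_g]$ with respect to $P[\underline m]$ is $1+V_g$. Here $V_g=\delta_n\Psi_g$ on $U\times\mathcal Y$, and $V_g=O(\delta_n\eta_n^d)$ at the outside point. Under $P[\underline m]$ we have $EV_g=0$, $\|V_g\|_\infty\to0$ and
$$nEV_gV_{g'}=\int|w|^\rho\underline m\int gg'+O(\eta_n^d)\to\int gg' .$$
By Lindeberg's theorem and a Taylor expansion of the logarithm, the log-likelihood ratios converge jointly to $W(g)-\|g\|_2^2/2$. ∎

**Definition 2.3.3.** *A sequence $P_n\in\mathcal P$ with parameters $(\vartheta_n,b_n)$ is local at $(\vartheta_0,b_0)$ if $\vartheta_n=\vartheta_0+O(\delta_n)$ and $b_n\to b_0>0$.*

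No rate is imposed on $b_n-b_0$, and $F$ may vary freely with $n$. We now construct the estimator, beginning with preliminary estimates.

**Lemma 2.3.4.** *There are estimators $\tilde\vartheta_N,\tilde b_N$, based on the first $N$ observations, such that along every local sequence and for $N=N(n)\to\infty$, $N\le n$,*
$$\tilde\vartheta_N-\vartheta_0=O_P(\delta_N),\qquad\tilde b_N-b_n=O_P(\delta_N).$$

**Proof.** Let $A_1=\mathcal Y,A_2,\dots$ be a generating algebra, and put $\Lambda(\vartheta)=(2^{-j}Q_\vartheta(A_j))_j\in l_2$. This map is injective and continuous. By Lemma 2.3.1 it has an injective derivative at $\vartheta_0$. Hence $\|\Lambda(\vartheta)-\Lambda(\vartheta_0)\|\ge c\|\vartheta-\vartheta_0\|$ on each compact subset of $\Theta$.

Fix a reproducing $\varphi$ and let $\hat m_j=\delta_NZ_N^w(\varphi)$ with $w=1_{A_j}$. By Lemma 1.1,
$$E\big(\hat m_j-b_nQ_{\vartheta_n}(A_j)\big)^2\le C\delta_N^2$$
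uniformly in $j$. Put $\tilde b_N=\hat m_1$ and $\hat\Lambda=(2^{-j}\hat m_j/\hat m_1)_j$. Then $\|\hat\Lambda-\Lambda(\vartheta_0)\|=O_P(\delta_N)$.

Let compact sets $\Theta_i$ increase to $\Theta$, and take the least $i$ with $\operatorname{dist}(\hat\Lambda,\Lambda(\Theta_i))\le\delta_N^{1/2}$. With probability tending to one, this is the least $i$ with $\vartheta_0\in\Theta_i$. Let $\tilde\vartheta_N$ minimize $\|\hat\Lambda-\Lambda(\vartheta)\|$ over a finite $\delta_N$-net of $\Theta_i$. The minimum is $O_P(\delta_N)$, and the assertion follows. ∎

Here and below, quantities which are undefined on an event of vanishing probability are given fixed values there. Put $n'=\lfloor n^{1/2}\rfloor$ and $n''=n-n'$.

**Lemma 2.3.5.** *There are $\hat\sigma$ and $\hat w$, based on the first $n'$ observations, such that along every local sequence*
$$\hat\sigma\to\sigma,\qquad\|\hat w^*-w_0^*\|_{L_{\rho'}(Q_0)}\to0$$
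*in probability, and $(P_n,\hat w)$ is $n''$-admissible with probability tending to one.*

**Proof.** All limits are in probability. Write $\delta=\delta_{n'}$, $\check\vartheta=\tilde\vartheta_{n'}$, $\check m=\tilde b_{n'}q_{\check\vartheta}$ and $e_\vartheta=q_\vartheta^{1/\rho}$. Following Le Cam [12], we estimate the score by difference quotients. With $\mathbf e_j$ the $j$th unit vector, put
$$\check v_j=\rho\,\frac{e_{\check\vartheta+\delta\mathbf e_j}-e_{\check\vartheta}}{\delta\,e_{\check\vartheta}}\ \text{ on }\{e_{\check\vartheta}>0\},\qquad\check v_j=0\ \text{ elsewhere}.$$
We have $Q_0\{e_{\check\vartheta}=0\}\le\int|q_{\check\vartheta}-q_{\vartheta_0}|=O_P(\delta)$. Together with (10), this yields $\check v_je_{\check\vartheta}\to v_je_{\vartheta_0}$ in $L_\rho(\nu)$.

Solve (11) with $\check v,\check m$ in place of $v,m_0$. Call the value $\hat\sigma$ and the maximizing function $\check w$. The norms in the constraint converge uniformly on the unit sphere of $\mathbb R^{k+1}$, and the limiting maximizer is unique. Hence $\hat\sigma\to\sigma$ and $\check we_{\check\vartheta}\to w_0e_{\vartheta_0}$ in $L_\rho(\nu)$.

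Replace $\check w$ by zero where $|\check w|\notin[(\log n)^{-1/2},(\log n)^{1/2}]$. The last convergence is preserved, because by Markov's inequality
$$Q_0\{|\check w|>(\log n)^{1/2}\}\le(\log n)^{-\rho/2}/\tilde b_{n'}+O_P(\delta)\to0 .$$
Multiply the result by a factor, necessarily tending to one, to obtain $\hat w$ with $\int|\hat w|^\rho\check m=1$. Since $\int|\check m-m_n|=O_P(\delta)$, admissibility follows.

Finally, $\|\hat w(e_{\check\vartheta}-e_{\vartheta_0})\|_\rho=O_P(\delta\log n)$, so $\hat w\to w_0$ in $L_\rho(Q_0)$. The map $w\mapsto w^*$ is continuous from $L_\rho$ to $L_{\rho'}$. ∎

Compute $Z_{n''}^{\hat w}$ from the last $n''$ observations. For a rule $T$ define
$$\hat\kappa_n(T)=\langle a,\tilde\vartheta_n\rangle+\hat\sigma\Big(\delta_{n''}T(Z_{n''}^{\hat w})-\tilde b_n\int\hat w^*\,dQ_{\tilde\vartheta_n}\Big).\tag{13}$$
For any estimator $T_n$, write $\Delta_n(T_n)=\delta_n^{-1}(T_n-\langle a,\vartheta_n\rangle)$ for its standardized error under $P_n$. Let $\Phi$ be the standard normal distribution function. The following theorem is our main result.

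**Theorem 2.3.6.** *Let the measures $Q_\vartheta$ be distinct and satisfy (10) at every point of $\Theta$, with linearly independent score components. Let $a\ne0$, and let $\sigma=\sigma(\vartheta_0,b_0)$ be given by (11).*

*(i) For every loss $\ell$ there is a sequence of randomized estimators $\hat\kappa_n$ such that, for all $(\vartheta_0,b_0)$ and along all sequences local at $(\vartheta_0,b_0)$,*
$$\limsup_nE\,\ell\big(\Delta_n(\hat\kappa_n)\big)\le\mathcal R(\ell_\sigma).$$

*(ii) Let $T(Z)=Z(\varphi)$ with $\varphi$ reproducing. Along all local sequences, the nonrandomized estimator (13) satisfies*
$$\Delta_n(\hat\kappa_n(T))=\sigma(B_n+W_n),\qquad|B_n|\le\int|\varphi|\,\|u\|^s,\qquad W_n\to_{\mathcal D}\mathcal N(0,\|\varphi\|_2^2).$$
*For $\varphi=\varphi_\lambda$, $\lambda>0$, it follows that*
$$\limsup_n\ \max_\pm P_n\{\pm\Delta_n(\hat\kappa_n(T))>\sigma\lambda^s\}\le\Phi\big(-\lambda^{s+d/2}\|K\|_2\big).$$

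*(iii) If $b_0<C_1$ and $b_0\operatorname{vol}(U)<1$, both bounds are sharp. Every sequence $T_n$ of possibly randomized estimators based on the whole sample satisfies*
$$\sup_{(P_n)}\liminf_nE\,\ell\big(\Delta_n(T_n)\big)\ge\mathcal R(\ell_\sigma),$$
$$\sup_{(P_n)}\liminf_n\ \max_\pm P_n\{\pm\Delta_n(T_n)>\sigma\lambda^s\}\ge\Phi\big(-\lambda^{s+d/2}\|K\|_2\big),$$
*where the suprema extend over the sequences local at $(\vartheta_0,b_0)$.*

**Proof.** Decompose
$$\int\hat w^*(\tilde b_nq_{\tilde\vartheta_n}-m_n)=(\tilde b_n-b_n)\int\hat w^*dQ_{\tilde\vartheta_n}+b_n\int\hat w^*(q_{\tilde\vartheta_n}-q_{\vartheta_n}).$$
We apply Lemmas 2.3.1, 2.3.4 and 2.3.5, noting that $\delta_n^{\rho-1}\|\hat w^*\|_\infty\to0$ in probability. The first term is $o_P(\delta_n)$, because $\int w_0^*dQ_0=0$ by (12). Again by (12), the second equals $\sigma^{-1}\langle a,\tilde\vartheta_n-\vartheta_n\rangle+o_P(\delta_n)$. Therefore
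$$\Delta_n(\hat\kappa_n(T))=(\sigma+o_P(1))\,E_n(T)+o_P(1),\qquad E_n(T)=T(Z_{n''}^{\hat w})-\delta_{n''}^{-1}\int\hat w^*m_n .\tag{14}$$
Neither $o_P(1)$ term depends on $T$.

(i) For $j\in\mathbb N$ let $\Sigma_j=\{i/j:1\le i\le j^2\}$. For each $\varsigma\in\Sigma_j$, Lemma 2.1.3 provides a rule $T_{j,\varsigma}$ whose maximal risk for $\ell_\varsigma$ is at most $\mathcal R(\ell_\varsigma)+1/j$. By Corollary 2.1.2 there are integers $n_1<n_2<\cdots$ such that
$$E\,\ell_\varsigma\Big(T_{j,\varsigma}(Z_N^w)-\delta_N^{-1}\int w^*m\Big)\le\mathcal R(\ell_\varsigma)+2/j$$
for all $N\ge n_j$, all $\varsigma\in\Sigma_j$ and all $N$-admissible pairs.

For $n_j\le n''<n_{j+1}$, let $\hat\varsigma$ be a point of $\Sigma_j$ nearest to $\hat\sigma$, and put $\hat\kappa_n=\hat\kappa_n(T_{j,\hat\varsigma})$. This definition does not involve $(\vartheta_0,b_0)$. Conditioning on the first $n'$ observations gives
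$$E\,\ell\big(\hat\varsigma E_n(T_{j,\hat\varsigma})\big)\le E\,\mathcal R(\ell_{\hat\varsigma})+o(1).$$
Since $\ell$ is continuous on $[-\infty,\infty]$, we have $\sup_t|\ell(\varsigma t+\varepsilon)-\ell(\sigma t)|\to0$ as $(\varsigma,\varepsilon)\to(\sigma,0)$. In particular, $\mathcal R(\ell_\varsigma)$ is continuous at $\sigma$. The assertion now follows from (14), because $\hat\varsigma\to\sigma$ in probability.

(ii) Theorem 2.1.1 holds for every admissible sequence, and hence uniformly over admissible pairs. Applying it conditionally on the first $n'$ observations and using (14) gives the representation. The bound on the probabilities then follows from (9).

(iii) Let $\mathcal G'\subset\mathcal G_0$ be finite, and apply Theorem 2.3.2 to $(1-\varepsilon)\mathcal G'$. Under $P_{n,g}$ the target equals $\langle a,\vartheta_0\rangle+\delta_n\sigma g(0)$. By (B),
$$\liminf_n\ \max_gE_{P_{n,g}}\ell\big(\Delta_n(T_n)\big)\ge\mathcal R\big(\ell_\sigma,(1-\varepsilon)\mathcal G'\big).$$
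Choosing a maximizing $g$ for each $n$ gives a local sequence. As $\varepsilon\to0$, the right side tends to $\mathcal R(\ell_\sigma,\mathcal G')$, since the Gaussian laws converge in variation and $\ell$ is uniformly continuous. Lemma 2.1.3 now yields the first bound.

For the second, take $\mu>\lambda$ and $\varepsilon>0$ with $(1-\varepsilon)\mu^s>\lambda^s$. Apply Theorem 2.3.2 to $g_\pm=\pm(1-\varepsilon)\mu^sK(\cdot/\mu)$. Consider the test which selects $g_+$ exactly when $T_n>\langle a,\vartheta_0\rangle$. An error under $g_\mp$ implies $\pm\Delta_n(T_n)>\sigma\lambda^s$. By (B) and the Neyman–Pearson lemma, the larger error probability has lower limit at least
$$\Phi(-\|g_+\|_2)\ge\Phi\big(-\mu^{s+d/2}\|K\|_2\big).$$
Let $\mu\downarrow\lambda$. ∎

The criterion of over- and undershooting is due to Huber [10]. That linear procedures are exactly optimal for such one-sided criteria is known in robust statistics (Rieder [16]) and in Gaussian regression (Armstrong and Kolesár [1]).

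**Remark 1.** Under the hypotheses of Theorem 2.3.5 in [7], parts (i) and (ii) apply with $s=p=2$. They give an error $O_P(n^{-2/(d+4)})$, which is of smaller order than the error for any window allowed there. Neither the equicontinuity condition (6) of [7] nor regularity of the paths is used. The estimator (13) is built for one vector $a$ at a time, and we make no claim about joint losses for the vector $\vartheta$.

**Remark 2.** At the rate $\delta_n$, a minimax theorem has to take the place of the convolution theorem, because no estimator is regular along all local sequences (compare Pfanzagl [15]). Indeed, in the setting of (iii), suppose that $\Delta_n(T_n)$ had one limit law $G$ along all of them. Theorem 2.3.2 with $g=\pm\frac12\mu^sK(\cdot/\mu)$ shows that a shift by $\sigma\mu^s$ moves $G$ by $O(\mu^{s+d/2})=o(\mu^s)$ in variation. Composing many small shifts shows that $G$ is translation invariant, which is impossible.

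**Remark 3.** For $p>2$, likelihood weighting is in general inefficient even with the best kernel. Put $\psi=b_0^{-1}\langle a,\Gamma^{-1}(\vartheta_0)v\rangle$ and $p'=p/(p-1)$, and take norms of $\psi$ with respect to $m_0$. In the setting of (iii), consider an estimator with the expansion typical of local likelihood [19],
$$T_n=\langle a,\vartheta_0\rangle+\frac1{n\eta_n^d}\sum_{i=1}^n\varphi(X_i/\eta_n)\psi(Y_i)+o_P(\delta_n)$$
under $P[m_0]$, where $\varphi$ is reproducing.

For bounded $r\ge0$ with $\int r^pm_0\le L^p$, the factors $F=1+r(y)\|z\|^s\operatorname{sgn}(\varphi(z/\eta_n)\psi(y))$ define contiguous local sequences. By Le Cam's third lemma, $\Delta_n(T_n)$ is asymptotically normal along them, with standard deviation $\|\varphi\|_2\|\psi\|_2$. The supremum of its asymptotic mean over $r$ is $\|\psi\|_{p'}\int|\varphi|\,\|u\|^s$.

Now use (ii) with $\lambda^{-d}\varphi(\cdot/\lambda)$, where $\lambda^{s+d/2}=\|\psi\|_{p'}/\|\psi\|_2$. The standard deviation and the bias bound are both multiplied by
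$$\frac{\sigma}{\|\psi\|_2^{2s/(2s+d)}\,\|\psi\|_{p'}^{d/(2s+d)}} .$$
We have $\sigma=\int\psi w_0m_0\le\|\psi\|_{\rho'}$, and Hölder's inequality bounds $\|\psi\|_{\rho'}$ by the denominator. The factor is therefore strictly less than one unless $|\psi|$ is almost surely constant on $\{\psi\ne0\}$.
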